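\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ESS}{\mathrm{ESS}}

\begin{document}

\begin{center}
{\Large \textbf{On the Minimal Number of Bridging Steps for\\ Sequential Monte Carlo Methods in High Dimensions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how many bridging steps a tempered Sequential Monte Carlo (SMC) sampler without resampling needs on an i.i.d.\ target in $\R^d$, when each co-ordinate may be moved by \emph{any} invariant Markov kernels. Beskos, Crisan and Jasra \cite{bcj} found the critical order to be $d$ for a standard class of kernels, and exact sampling at every temperature gives the same order. We show that over all kernels there is a sharp threshold at $c_\star\log d$ steps. The constant $c_\star$ is explicit, and equals $2$ for a Gaussian target. Below the threshold, the effective sample size (ESS) of $N$ particles tends to $1$ for all schedules and kernels. Above it, there are kernels for which ESS tends to $N$. These can be chosen to be reversible, or alternatively to reach equilibrium exactly in three iterations. If a one-step minorization with constant $\gamma$ is imposed, the critical order is $\gamma d$ up to logarithmic factors. If the kernels need not act co-ordinate by co-ordinate, three bridging steps suffice.
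\end{abstract}

\section{Introduction}

SMC samplers \cite{ddj} approximate a distribution by carrying $N$ weighted particles through a sequence of bridging densities, which starts at a tractable density and ends at the target. At each step the weights are multiplied by the ratio of two consecutive densities, and the particles are moved by a Markov kernel that preserves the new one. Without resampling this is annealed importance sampling \cite{jar,neal}. The bridging steps are there to control the weights: with a single step, the number of particles must typically grow exponentially in the dimension $d$ \cite{bickel}.

The existing analyses agree on how many steps are needed. If every kernel returns an exact independent sample, then $p$ steps give log-weights with variance of order $d/p$ on an i.i.d.\ target \cite{neal}. This model of `perfect transitions' is the usual benchmark, and its optimal schedules are known \cite{grosse,syed}. Beskos, Crisan and Jasra \cite{bcj} treated products of one-dimensional kernels that satisfy one-step drift and minorization conditions and are Lipschitz in the temperature. They proved that ESS has a limit in distribution when $p=d$. They also proved that, when the limiting variance is positive, ESS collapses for $p=\lfloor d^{a}\rfloor$ with $0<a<1$. Normalizing constants were treated in \cite{bcjw}. Recently, Patel, Campbell and Bouchard-C\^ot\'e \cite{patel} obtained the rate $1/p$, with its constant, for general targets under conditions of the same type. The rate $1/p$ also governs the dissipation of thermodynamic protocols with imperfect thermalization \cite{baumer}.

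\subsection{Contribution of the Article}

The algorithm is valid as soon as the kernels are invariant. The results above fix the kernels, or a class of them, and so leave the following question.
\begin{quote}
Is the order $d$ forced by the bridging densities and the form of the weights? What is the smallest number of steps that stabilizes ESS for \emph{some} invariant kernels?
\end{quote}
We are not aware of earlier work on this question. We answer it in the framework of \cite{bcj}, for upper bounded, locally Lipschitz log-densities that satisfy a mild tail condition.
\begin{itemize}
\item The smallest variance of the weight of one co-ordinate, over all kernels and all schedules with $p$ steps, is $\exp\{-p/c_\star+o(p)\}$. Consequently, ESS has a sharp threshold at $p=c_\star\log d$ (Theorem \ref{th:main}). For densities proportional to $e^{-|x|^\alpha}$ we have $c_\star=\alpha$, whatever the starting temperature.
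\item The threshold is attained by reversible kernels, and also by kernels whose third iterate is a perfect transition. Thus neither reversibility nor fast mixing accounts for the order $d$.
\item The order $d$ is forced by a one-step condition. Suppose that the kernels have a uniform minorization with constant $\gamma$, or are reversible with spectrum in $[-1+\gamma,1]$. Then order $\gamma d$ steps are necessary, for every schedule and with no continuity in the temperature. This is sharp up to logarithmic factors (Theorems \ref{th:gl} and \ref{th:gu}).
\item For kernels on $\R^d$ that are not products, three steps suffice (Proposition \ref{pr:full}).
\end{itemize}
Our upper bounds are existence results. The kernels are built from the law of the log-density, including the normalizing constants, and we count steps rather than computing time.

Zero-variance weights are known to be possible if one inserts transport maps between the bridging densities and changes the weights accordingly \cite{vj}. Here neither is allowed. It is also known that antithetic kernels can outperform independent sampling \cite{gh}. The closest antecedent of our construction is joint mixability, the problem of coupling given marginals so that their sum is constant \cite{pww,ww}. It is familiar in that theory that many bounded variables with positive densities can be so coupled, and that one-sided tails are the obstruction. We need a version in which the marginals are prescribed only after reweighting by the past, consecutive pairs are prescribed too, and the obstruction is evaluated with its exact exponent. The proof of Theorem \ref{th:gl} follows the pattern of thermodynamic speed limits \cite{sfs}, in which entropy production bounds the distance travelled.

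\subsection{Structure of the Article}

Section \ref{sec:smc} describes the algorithm and our conditions. Section \ref{sec:main} establishes the logarithmic threshold. Section \ref{sec:gamma} treats kernels that satisfy a one-step condition, and Section \ref{sec:ex} gives examples. Section \ref{sec:disc} discusses resampling, full-dimensional kernels and what remains open. The longer proofs are in the Appendix.

\subsection{Notation}

For a measure $\mu$, a kernel $k$ and a function $f$, we write $\mu(f)=\int f\,d\mu$ and $kf(x)=\int k(x,dy)f(y)$. The measure with density $f$ with respect to $\mu$ is $f\mu$. Inequalities between measures hold setwise, and $\|\mu-\nu\|_{\rm tv}=\sup_A|\mu(A)-\nu(A)|$. We write $\E[X;A]$ for $\E[X\mathbb{I}_A]$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Sequential Monte Carlo}\label{sec:smc}

Let $g:\R\to\R$ be measurable and upper bounded. We call $U=\sup g-g\ge0$ the \emph{energy}. Fix $\phi_0\in(0,1)$ with $e^{-\phi_0U}$ integrable, and set
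\[
Z(s)=\int e^{-sU(x)}dx,\qquad \pi_s(dx)=\frac{e^{-sU(x)}}{Z(s)}\,dx,\qquad \Pi_s=\pi_s^{\otimes d},\qquad s\in[\phi_0,1].
\]
The distributions at $s=1$ are denoted by $\pi$ and $\Pi$; the latter is the target. Let $\mu_s$ be the law of $U$ under $\pi_s$.

A \emph{schedule} with $p$ steps is a sequence $\phi_0=t_0<\dots<t_p=1$. We put $\delta_n=t_{n+1}-t_n$. An integer subscript $n$ on $\pi,\Pi,\mu$ or $Z$ always refers to the parameter $t_n$. Given $\Pi_n$-invariant kernels $K_n$, a particle is generated by drawing $\mathbf X_0\sim\Pi_0$ and $\mathbf X_n\sim K_n(\mathbf X_{n-1},\cdot)$ for $1\le n\le p-1$. Its weight is
\[
W=\prod_{n=0}^{p-1}\frac{d\Pi_{n+1}}{d\Pi_n}(\mathbf X_n).
\]
A final move with a $\Pi$-invariant kernel would not change $W$, so we omit it. For $N$ independent particles,
\[
\ESS(N)=\frac{\big(\sum_{i=1}^NW^i\big)^2}{\sum_{i=1}^N(W^i)^2}\in[1,N].
\]

\subsection{Framework}

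As in \cite{bcj}, and except in Section \ref{sec:full}, we take product kernels
\[
K_n(x,dy)=\prod_{j=1}^dk_n(x_j,dy_j),\qquad \pi_nk_n=\pi_n .
\]
The number of steps, the schedule and the kernels may all depend on $d$.

It is useful to allow also \emph{partial schedules} $\phi_0\le t_0<\dots<t_p\le1$, for which the algorithm bridges $\pi_{t_0}$ to $\pi_{t_p}$. Every schedule is a partial schedule. Set
\[
\Delta=t_p-t_0,\qquad F=\log\frac{Z_0}{Z_p},\qquad F_\star=\log\frac{Z(\phi_0)}{Z(1)} .
\]
Since $-(\log Z)'(s)=\pi_s(U)$ is decreasing in $s$,
\begin{equation}\label{eq:FD}
0<\pi(U)\le F/\Delta\le\pi_{\phi_0}(U),\qquad F\le F_\star .
\end{equation}
For a \emph{path} $u=(u_0,\dots,u_{p-1})\in[0,\infty)^p$ define
\begin{equation}\label{eq:w}
G_n(v)=\frac{Z_n}{Z_{n+1}}e^{-\delta_nv},\qquad w_n(u)=\prod_{l<n}G_l(u_l),\qquad S(u)=\sum_{n=0}^{p-1}\delta_nu_n .
\end{equation}
Then $\mu_{n+1}=G_n\mu_n$, $w_p=e^{F-S}$ and
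\begin{equation}\label{eq:wb}
\exp\Big\{-\sum_{l<n}\delta_lu_l\Big\}\le w_n(u)\le e^F .
\end{equation}
Let $(X_n)$ be one co-ordinate of one particle. When no argument is shown inside $\E$ or $\Prob$, the functions $w_n$ and $S$ are evaluated at $(U(X_0),\dots,U(X_{p-1}))$. We write $w$ for this value of $w_p$, so that $W$ is a product of $d$ independent copies of $w$. Invariance and induction on $n$ give
\begin{equation}\label{eq:fk}
\E[w_nf(X_{n-1},X_n)]=\int\pi_n(dx)\,k_n(x,dy)f(x,y),\qquad \E[wf(X_{p-1})]=\pi_p(f).
\end{equation}
In particular $\E[w]=1$.

\subsection{Conditions}

We impose the following conditions, which concern the target only.
\begin{itemize}
\item[\textbf{(A1)}] \emph{Spread of the energy.} On each compact subset of $(0,\infty)$, the measure $\mu_{\phi_0}$ dominates a positive multiple of Lebesgue measure.
\item[\textbf{(A2)}] \emph{Tail exponent.} The limit $\kappa=-\lim_{v\to\infty}v^{-1}\log\mu_{\phi_0}((v,\infty))$ exists in $(0,\infty)$.
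\end{itemize}
Condition (A1) holds for every locally Lipschitz $g$; see Section \ref{sec:ex}. The tail exponent of $\mu_s$ is $\psi(s)=\kappa+s-\phi_0$. We write $\psi_n=\psi(t_n)$ and
\begin{equation}\label{eq:cstar}
\lambda=\max_{0\le n<p}\frac{\delta_n}{\psi_n},\qquad \Lambda=\log\Big(1+\frac{1-\phi_0}{\kappa}\Big),\qquad c_\star=\frac{\Lambda}{F_\star}.
\end{equation}
For $M\ge1$, a partial schedule is \emph{$M$-regular} if $\Delta/(Mp)\le\delta_n\le M\Delta/p$ for all $n$. All constants may depend on $g$ and $\phi_0$.

\section{The Algorithm With Arbitrary Invariant Kernels}\label{sec:main}

\subsection{Strategy of the Proof}

The weight $w$ equals $1$ exactly when $S=F$. We call a path with this property \emph{exact}. Energies are non-negative, so a path with $u_n>F/\delta_n$ cannot be exact. By \eqref{eq:fk}, such energies must be visited with probability about $\exp\{-F\psi_n/\delta_n\}$, whatever the kernels. This gives the lower bound.

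The main work is to show that there is no other obstruction. We construct a law on paths that is consistent with \eqref{eq:fk} and under which nearly all paths are exact. First, each run of large energies is placed on a path of its own, whose other entries compensate for it. Next, we show that the remaining mass can be covered by exact paths up to a fixed relative error, and we remove this error by a geometric series. Finally, we realize the law by Markov kernels. The position of $X_n$ inside a thin energy slab is used to record which path is being followed.

\subsection{Results and Remarks for ESS}

\begin{theorem}[Lower bound]\label{th:lower}
Assume (A1--2) and let $\epsilon\in(0,1)$. There is $c(\epsilon)>0$ such that, for every schedule and all invariant kernels,
\[
\Var(w)\ge c(\epsilon)\exp\{-(1+\epsilon)^2F_\star/\lambda\}\ge c(\epsilon)\exp\{-(1+\epsilon)^2p/c_\star\}.
\]
\end{theorem}

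\begin{proof}
Choose $n$ with $\delta_n=\lambda\psi_n$ and put $v=(1+\epsilon)F_\star/\delta_n$. If $U(X_n)>v$, then $w\le e^{-\epsilon F_\star}$. By \eqref{eq:wb}, \eqref{eq:fk} and Lemma \ref{lem:tail},
\[
\Prob[U(X_n)>v]\ge e^{-F_\star}\E[w_n;U(X_n)>v]=e^{-F_\star}\mu_n((v,\infty))\ge c(\epsilon)e^{-(1+\epsilon)\psi_nv}.
\]
Multiplying by $(1-e^{-\epsilon F_\star})^2$ gives the first inequality. The second follows from $\Lambda=\sum_n\log(1+\delta_n/\psi_n)\le p\lambda$.
\end{proof}

The matching upper bound is proved in Appendix \ref{app:upper}.

\begin{theorem}[Upper bound]\label{th:upper}
Assume (A1--2), and let $M\ge1$ and $\epsilon\in(0,1)$. There are constants $p_0$ and $C$, depending on $M$ and $\epsilon$, such that every $M$-regular partial schedule with $p\ge p_0$ steps admits invariant kernels with
\[
\Var(w)\le C\Delta^2p^2\exp\{-(1-\epsilon)^2F/\lambda\}.
\]
The kernels can be chosen to have either one of the following properties:
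\begin{itemize}
\item[(R)] each $k_n$ is reversible with respect to $\pi_n$;
\item[(P)] $k_n^3(x,\cdot)=\pi_n$ for all $n$ and all $x\in\R$.
\end{itemize}
\end{theorem}

The next lemma converts these bounds into statements on ESS.

\begin{lem}\label{lem:ess}
Fix $N>1$ and let $d\to\infty$. If $d\Var(w)\to0$, then $W\to1$ in $\mathbb{L}_2$ and $\ESS(N)\to N$ in probability. If $d\Var(w)\to\infty$, then $\ESS(N)\to1$ in probability.
\end{lem}

\begin{proof}
The first claim follows from $\Var(W)=(1+\Var(w))^d-1$. For the second we use Esseen's concentration inequality \cite{esseen}: there is an absolute constant $C$ such that, for i.i.d.\ real variables $S^1,S^2,\dots$ and $R\ge1$,
\[
\sup_y\Prob\Big[\sum_{j=1}^dS^j\in[y,y+R]\Big]\le CR\,\big(d\,\E[1\wedge(S^1-S^2)^2]\big)^{-1/2}.
\]
Take the $S^j$ to be copies of $S\ge0$. Since $|e^{-S^1}-e^{-S^2}|\le1\wedge|S^1-S^2|$, the expectation on the right is at least $2e^{-2F_\star}\Var(w)$. Hence $|\log W^i-\log W^l|\to\infty$ in probability for $i\ne l$. The largest normalized weight therefore tends to $1$, and so does ESS.
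\end{proof}

We can now give the main result.

\begin{theorem}\label{th:main}
Assume (A1--2), fix $N>1$ and let $p=p(d)$.
\begin{itemize}
\item[i)] If $\limsup_{d\to\infty}p/\log d<c_\star$, then $\ESS(N)\to1$ in probability for all choices of schedules and invariant product kernels.
\item[ii)] If $\liminf_{d\to\infty}p/\log d>c_\star$, then for the schedule
\begin{equation}\label{eq:geo}
t_n=\phi_0+\kappa\,(e^{n\Lambda/p}-1)
\end{equation}
there are invariant product kernels such that $W\to1$ in $\mathbb{L}_2$ and $\ESS(N)\to N$ in probability. They can be chosen with property (R), or with property (P).
\item[iii)] If only the linear schedule $t_n=\phi_0+n(1-\phi_0)/p$ is allowed, the same two statements hold with $c_\star$ replaced by $(1-\phi_0)/(\kappa F_\star)$.
\end{itemize}
\end{theorem}

\begin{proof}
In case i), Theorem \ref{th:lower} with small $\epsilon$ gives $d\Var(w)\to\infty$. The schedule \eqref{eq:geo} is $M$-regular for an $M$ independent of $p$, and has $\lambda=e^{\Lambda/p}-1\sim\Lambda/p$. So in case ii), Theorem \ref{th:upper} with small $\epsilon$ gives $d\Var(w)\to0$. In both cases we conclude by Lemma \ref{lem:ess}. For iii), argue in the same way with $\lambda=(1-\phi_0)/(\kappa p)$.
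\end{proof}

\begin{rem}
In case ii), \eqref{eq:fk} gives $\|\mathrm{Law}(\mathbf X_{p-1})-\Pi\|_{\rm tv}\le\E|W-1|\to0$. Thus the whole $d$-dimensional particle is asymptotically a draw from the target, and its weight estimates the normalizing constant with vanishing relative error.
\end{rem}

\begin{rem}
In case i), polynomially many particles do not help. We have $d\Var(w)\ge d^{a}$ for some $a>0$ and all large $d$. Also $(w-1)^2\le4e^{F_\star}(\sqrt w-1)^2$, so $\E\sqrt W\le\exp\{-cd^a\}$. Since $\E[(N^{-1}\sum_iW^i)^{1/2}]\le\sqrt N\,\E\sqrt W$, the average weight tends to $0$ in probability whenever $\log N=o(d^a)$.
\end{rem}

\section{Incorporating a One-Step Condition}\label{sec:gamma}

We now identify a property that brings back the order $d$. For $\gamma\in(0,1]$, consider the condition
\begin{itemize}
\item[\textbf{(B$_\gamma$)}] For all $n$ and all bounded $f$, with norms taken in $\mathbb{L}_2(\pi_n)$,
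\[
\|f\|^2-\|k_nf\|^2\ge\tfrac\gamma2\,\|f-k_nf\|^2 .
\]
\end{itemize}
It holds for reversible kernels with spectrum in $[-1+\gamma,1]$, because $1-x^2\ge\frac\gamma2(1-x)^2$ on that interval. It also holds, without reversibility, under the minorization $k_n(x,\cdot)\ge\gamma\pi_n$. Indeed, we may assume $\pi_n(f)=0$, and then $\|k_nf\|\le(1-\gamma)\|f\|$. This gives $\|f\|-\|k_nf\|\ge\frac\gamma2(\|f\|+\|k_nf\|)$, and we multiply by $\|f\|+\|k_nf\|$. Perfect transitions satisfy (B$_1$).

\begin{theorem}\label{th:gl}
For every schedule and all invariant kernels satisfying (B$_\gamma$),
\[
\Var(w)\ge\frac{\gamma}{p}\;e^{-F_\star}\,\|\pi-\pi_{\phi_0}\|_{\rm tv}^2 .
\]
\end{theorem}

\begin{theorem}\label{th:gu}
Assume (A1--2). There is a constant $C$ with the following property. For all $\gamma\in(0,1]$ and $p\ge C\log(e/\gamma)$, the linear schedule admits reversible kernels with $k_n(x,\cdot)\ge\gamma\pi_n$ for all $n,x$, and
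\[
\Var(w)\le C\,\frac{\gamma\log^2(e/\gamma)}{p}.
\]
\end{theorem}

The proofs are in Appendix \ref{app:gamma}.

\begin{rem}
Take $\gamma=d^{a-1}$ with $a\in(0,1]$. By Lemma \ref{lem:ess}, ESS collapses under (B$_\gamma$) if $p=o(d^a)$, and it can be made to tend to $N$ if $p/(d^a\log^2d)\to\infty$. So every exponent in $(0,1]$ is critical for some class of kernels. The result of \cite{bcj} corresponds to the exponent $1$.
\end{rem}

\begin{rem}
It is asked in \cite{bcj} whether one should iterate the kernels or add bridging steps; see also \cite[Proposition 4.1]{patel}. Our results show that iterating can be very harmful even if it costs nothing. Kernels with property (P) can be stable with $\mathcal O(\log d)$ steps. If each is applied three times, they become perfect transitions and need order $d$ steps.
\end{rem}

\section{Examples}\label{sec:ex}

Suppose that $g$ is locally Lipschitz, and let $J\subset(0,\infty)$ be compact. We have $\inf U=0$ and $\sup U=\infty$, so $U(I)\supset J$ for some compact interval $I$. If $L$ is a Lipschitz constant of $U$ on $I$, then $\mathrm{Leb}(I\cap U^{-1}(A))\ge\mathrm{Leb}(A)/L$ for Borel $A\subset J$. The density of $\pi_{\phi_0}$ is bounded below on $I$, so (A1) holds.

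If $U$ is a positive multiple of $|x|^\alpha$ with $\alpha\ge1$, then $\mu_s$ is the Gamma distribution with shape $1/\alpha$ and rate $s$. Hence $\kappa=\phi_0$, $\Lambda=\log(1/\phi_0)$ and $F_\star=\Lambda/\alpha$, so that
\[
c_\star=\alpha,\qquad t_n=\phi_0^{\,1-n/p}\quad\text{in \eqref{eq:geo}}.
\]
In particular, the threshold for a Gaussian target is $2\log d$. Heavy tails are also covered: if $U(x)=\beta\log(1+x^2)$ with $\beta\phi_0>1/2$, then (A2) holds with $\kappa=\phi_0-1/(2\beta)$.

The example in \cite{bcj} is the random walk Metropolis kernel with Gaussian increments. A Metropolis kernel whose proposal density has the form $\int r(z,x)r(z,y)dz$ is reversible with non-negative spectrum \cite[Lemma 3.1]{bax}. Gaussian proposals have this form, so these kernels and all their iterates satisfy (B$_1$). Hence $p=o(d)$ leads to collapse, however the schedule, the proposal variances and the numbers of iterations are tuned with $d$.

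\section{Discussion and Extensions}\label{sec:disc}

\subsection{On Resampling}

Consider Theorem \ref{th:main}(ii) with $p=\mathcal O(\log d)$. The first weight has $\Var(w_1)\sim\delta_0^2\Var_{\pi_{\phi_0}}(U)$, so $d\Var(w_1)\to\infty$. By Lemma \ref{lem:ess}, applied to the partial schedule $t_0<t_1$, ESS after the first step tends to $1$. Yet the terminal ESS tends to $N$. Weight degeneracy can therefore be completely undone by invariant moves alone, and an ESS-based rule would resample at a time when no resampling is needed.

\subsection{Full-Dimensional Kernels}\label{sec:full}

The logarithmic lower bound arises because, among $d$ co-ordinates, some have an energy too large to be compensated by their own past and future. A kernel on $\R^d$ can make other co-ordinates compensate, and then the obstruction disappears.

\begin{prop}\label{pr:full}
Assume (A1--2). There are a schedule with $p=3$, not depending on $d$, and invariant kernels $K_1,K_2$ on $\R^d$ such that $W\to1$ in $\mathbb{L}_1$ as $d\to\infty$. In particular, $\ESS(N)\to N$ in probability.
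\end{prop}

The proof is in Appendix \ref{app:full}. It uses an idea from the resource theory of thermodynamics \cite{brandao}: in the limit of many copies, states of equal free energy can be converted into each other.

\subsection{Open Problems}

Theorem \ref{th:main} does not describe the window $p=(c_\star+o(1))\log d$. We also do not know whether the factor $\log^2(e/\gamma)$ in Theorem \ref{th:gu} can be removed when $p$ is large. The main practical question is whether any of the gain can be obtained with kernels that are cheap to construct. By Theorem \ref{th:gl}, product kernels that improve on the order $d$ must violate (B$_\gamma$) for every fixed $\gamma$.

\appendix

\section{Technical Results}

\begin{lem}\label{lem:tail}
Assume (A2) and let $\epsilon\in(0,1)$. For all $s\in[\phi_0,1]$ and $v\ge0$,
\[
c(\epsilon)\,e^{-(1+\epsilon)\psi(s)v}\le\mu_s((v,\infty))\le C(\epsilon)\,e^{-(1-\epsilon)\psi(s)v}.
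\]
In particular, each moment of $\mu_s$ is bounded uniformly in $s$.
\end{lem}

\begin{proof}
We have
\begin{equation}\label{eq:rn}
e^{-(s-\phi_0)v}\le\frac{d\mu_s}{d\mu_{\phi_0}}(v)\le e^{F_\star}e^{-(s-\phi_0)v}.
\end{equation}
The upper bound follows from this and (A2). By (A2), $\mu_{\phi_0}((v,(1+\epsilon)v])\ge e^{-(1+\epsilon)\kappa v}$ for all $v$ larger than some $v_0$. With \eqref{eq:rn}, this gives the lower bound for $v>v_0$. For $v\le v_0$ use monotonicity in $v$.
\end{proof}

The following operation makes a path exact. For $J\subset\{0,\dots,p-1\}$ write $\delta(J)=\sum_{l\in J}\delta_l$.

\begin{lem}[Filling]\label{lem:fill}
Assume (A1) and fix $\eta\in(0,1)$. Let $\delta(J)\ge4\max_l\delta_l$, and let $(u_l)_{l\notin J}$ be given with
\[
a:=\frac{1}{\delta(J)}\Big(F-\sum_{l\notin J}\delta_lu_l\Big)\in[\eta,1/\eta].
\]
Then there are random $(u_l)_{l\in J}$ in $[\eta/2,2/\eta]$ that make the path exact. Moreover, for every $s\in[\phi_0,1]$, any one of them has law at most $C(\eta)\mu_s$, and any two have joint law at most $C(\eta)\mu_s\otimes\mu_s$.
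\end{lem}

\begin{proof}
Let $(\xi_l)_{l\in J}$ be i.i.d.\ uniform on $[0,\eta/2]$, and set
\[
u_l=a+\xi_l-\frac1{\delta(J)}\sum_{m\in J}\delta_m\xi_m .
\]
Then $\sum_{l\in J}\delta_lu_l=a\,\delta(J)$, so the path is exact. Given the other $\xi$'s, the map $(\xi_l,\xi_m)\mapsto(u_l,u_m)$ is affine with determinant $1-(\delta_l+\delta_m)/\delta(J)\ge1/2$. Hence $(u_l,u_m)$ has Lebesgue density at most $8/\eta^2$. By (A1) and \eqref{eq:rn}, $\mu_s\ge c(\eta)\mathrm{Leb}$ on $[\eta/2,2/\eta]$. This gives the bound for pairs, and the bound for one entry follows.
\end{proof}

\section{Proofs for Section \ref{sec:main}}\label{app:upper}

We prove Theorem \ref{th:upper}. Fix $M$ and $\epsilon$, on which constants may now depend. All estimates, including $o(1)$ terms as $p\to\infty$, are uniform over $M$-regular partial schedules. Put $B=\sqrt p$. Then $B\max_n\delta_n=o(\Delta)$, so for large $p$ and all $n$,
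\begin{equation}\label{eq:B}
\mu_n([0,B])\ge\tfrac34,\qquad \tfrac12\le G_n\le2\ \text{ on }[0,B].
\end{equation}
We also set
\[
\theta=p^2\exp\{-(1-\epsilon)^2F/\lambda\}.
\]
By \eqref{eq:FD} and regularity $F/\lambda\ge cp$, so $\theta$ is exponentially small in $p$.

\subsection{Profiles}

The \emph{profile} of a finite signed measure $q$ on paths is the family $\Gamma q=(\Gamma_nq)_{1\le n\le p-1}$ of measures on $[0,\infty)^2$ given by
\[
\Gamma_nq(A)=\int w_n(u)\,\mathbb{I}_A(u_{n-1},u_n)\,q(du).
\]
Perfect transitions correspond to $q^{\otimes}=\mu_0\otimes\dots\otimes\mu_{p-1}$. For this measure $\Gamma_nq^\otimes=\mu_n\otimes\mu_n$ and $q^\otimes(w_p-1)=0$. Our first aim is the following.

\begin{prop}\label{pr:coupling}
For large $p$ there is a probability measure $q$ on paths with $\Gamma q=\Gamma q^\otimes$ and $\int(S-F)^2dq\le C\Delta^2\theta$.
\end{prop}

For a family $r=(r_n)_{1\le n\le p-1}$, let $r_n^-$ and $r_n^+$ be the first and second marginals of $r_n$. Consider the linear relations
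\begin{equation}\label{eq:adm}
r_{n+1}^-=G_n\,r_n^+\quad(1\le n\le p-2),\qquad\qquad r_{p-1}^+(G_{p-1})=r_1^-(1/G_0).
\end{equation}
If $r=\Gamma q$, the first relation always holds, because $w_{n+1}=w_nG_n(u_n)$. The two sides of the second are $q(w_p)$ and $q(1)$. So it holds if and only if $q(w_p-1)=0$, and in particular whenever $q$ is carried by exact paths.

We call $r$ \emph{admissible} if it satisfies \eqref{eq:adm} and $r_n=f_n\,(\mu_n\otimes\mu_n)$ for bounded functions $f_n$ that vanish outside $[0,B]^2$. Admissible families form a vector space, with norm $\|r\|=\max_n\operatorname{ess\,sup}|f_n|$.

\subsection{Large Energies}

\begin{lem}\label{lem:large}
For large $p$ there is a finite measure $q'\ge0$ with $\int(S-F)^2dq'\le C\Delta^2\theta$, such that $\sigma=\Gamma q^\otimes-\Gamma q'$ is admissible and has densities in $[\frac34,1]$ on $[0,B]^2$.
\end{lem}

\begin{proof}
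\emph{Construction.} For $0\le i\le j\le p-1$, let
\[
I=\{i-1,\dots,j+1\}\cap\{0,\dots,p-1\},\qquad i'=\min I,
\]
and let $J$ be the complement of $I$. Let $R_{ij}$ be the event that $\{i,\dots,j\}$ is a maximal run of entries exceeding $B$. It depends only on $(u_l)_{l\in I}$. Give these entries the measure $\bigotimes_{l\in I}\mu_l$ restricted to $R_{ij}$. Call the run \emph{good} if $\sum_{l=i}^j\delta_lu_l\le(1-\epsilon)F$, and \emph{bad} otherwise.

For a good run $\sum_{l=i}^j\delta_l\le F/B$, so $\delta(J)=(1-o(1))\Delta$. The neighbours $u_{i-1},u_{j+1}\le B$ contribute $o(\Delta)$ to $S$. Hence, for large $p$, the quantity $a$ of Lemma \ref{lem:fill} lies in $[\epsilon F/(2\Delta),2F/\Delta]$. By \eqref{eq:FD}, that lemma applies with a fixed $\eta$, and we use it to draw the entries in $J$. For a bad run, we draw the entries in $J$ independently and uniformly from $[1,2]$.

Multiply the resulting measure on paths by $1/w_{i'}$, and call the result $q_{ij}$. The factor $1/w_{i'}$ depends only on entries in $J$, which are bounded by a constant. So it is at most $C$, by \eqref{eq:wb}.

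\emph{The profile.} Let $1\le n\le p-1$, and suppose first that $i\le n\le j+1$. Then $(u_{n-1},u_n)$ and $w_n/w_{i'}$ depend only on the entries in $I$. Under $q^\otimes$, the variable $w_{i'}$ has mean $1$ and is independent of these entries. Therefore
\[
\Gamma_nq_{ij}=\Gamma_n(\mathbb{I}_{R_{ij}}\,q^\otimes).
\]
The events $R_{ij}$ with $i\le n\le j+1$ partition $\{u_{n-1}\vee u_n>B\}$. So these terms sum to the restriction of $\mu_n\otimes\mu_n$ to the complement of $[0,B]^2$.

For the other pairs $(i,j)$, one of $n-1,n$ lies in $J$, and the other lies in $J$ or is a neighbour of the run. For large $p$, $\Gamma_nq_{ij}$ is then carried by $[0,B]^2$. By Lemma \ref{lem:fill}, (A1) and \eqref{eq:B}, it is at most $C\mu_i((B,\infty))\,\mu_n\otimes\mu_n$. By Lemma \ref{lem:tail}, these terms sum to at most $Cp^2e^{-\kappa B/2}\mu_n\otimes\mu_n$.

\emph{Bad runs.} Let $q_{\rm bad}$ be the part of $\sum_{i\le j}q_{ij}$ that comes from bad runs. The rest is carried by exact paths. Put $T=\sum_{l=i}^j\psi_lu_l$. On a bad run $T>(1-\epsilon)F/\lambda$ and $|S-F|\le C\Delta(1+T)$. Since $(1+T)^2\le Ce^{\epsilon T/2}$, Markov's inequality gives
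\begin{equation}\label{eq:bad}
\int\Big(1+\frac{|S-F|}{\Delta}\Big)^2dq_{\rm bad}\le Ce^{-(1-\epsilon)^2F/\lambda}\sum_{i\le j}\prod_{l=i}^j\int_{(B,\infty)}e^{(1-\epsilon/2)\psi_lv}\mu_l(dv)\le C\theta .
\end{equation}
In the last step we used that each integral is at most $1$ for large $p$, by Lemma \ref{lem:tail} with $\epsilon/4$.

\emph{Balancing.} As $|w_p-1|\le e^F|S-F|$, \eqref{eq:bad} gives $|q_{\rm bad}(w_p-1)|\le C\Delta\theta$. Put $\bar u=F/\Delta$. On the cube $[\bar u/4,\bar u/2]^p$ we have $w_p-1\ge c\Delta$, and on $[2\bar u,3\bar u]^p$ we have $w_p-1\le-c\Delta$. On both, $|S-F|\le C\Delta$. So we can add to $\sum_{i\le j}q_{ij}$ a uniform measure on one of these cubes, of mass at most $C\theta$, and obtain a measure $q'$ with $q'(w_p-1)=0$. The added measure contributes at most $C\Delta^2\theta$ to $\int(S-F)^2dq'$. By (A1), its profile is at most $C\theta\,\mu_n\otimes\mu_n$, and this profile is carried by $[0,B]^2$.

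Thus $\sigma=\Gamma(q^\otimes-q')$ satisfies \eqref{eq:adm}, vanishes outside $[0,B]^2$, and has densities in $[1-o(1),1]$ on $[0,B]^2$.
\end{proof}

\subsection{Moderate Energies}

\begin{lem}\label{lem:bulk}
For large $p$ the following holds. If $r$ is admissible with densities $f_n\in[\frac12,\frac32]$ on $[0,B]^2$, then there is a finite measure $q\ge0$, carried by exact paths in $[0,B]^p$, with $\|r-\Gamma q\|\le\frac18$.
\end{lem}

\begin{proof}
All estimates below are uniform in $r$.

\emph{A Markov chain with profile $r$.} By \eqref{eq:B}, the measure $r_1^-/G_0$ has density in $[\frac38,\frac32]$ with respect to $\mu_0$ on $[0,B]$. So its mass $m$ lies in $[\frac9{32},\frac32]$. Let $Y=(Y_0,\dots,Y_{p-1})$ be the Markov chain on $[0,B]$ with initial law $r_1^-/(mG_0)$ and transitions
\[
\Prob[Y_n\in dv\mid Y_{n-1}=y]\propto f_n(y,v)\,\mu_n(dv).
\]
The first relation in \eqref{eq:adm} and induction on $n$ show that $m\,\mathrm{Law}(Y)$ has profile $r$. The second relation then gives
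\begin{equation}\label{eq:jar}
\E[e^{-S(Y)}]=e^{-F}.
\end{equation}
The initial law and the transitions have densities in $[\frac14,6]$ with respect to the corresponding $\mu_n$ on $[0,B]$. This has three consequences.
\begin{itemize}
\item[a)] There is a fixed $\eta\in(0,1)$ with $\E Y_l\in[2\eta,1/(2\eta)]$ for all $l$. The law of $(Y_{n-1},Y_n)$ is at most $C\mu_n\otimes\mu_n$.
\item[b)] The functions $\E[Y_n\mid Y_{n-1}=\cdot\,]$ are uniformly bounded, and each transition has a minorization with constant $3/16$. Hence $|\mathrm{Cov}(Y_l,Y_n)|\le C(13/16)^{|n-l|}$. It follows that $\Var(\sum_{l\in J}\delta_lY_l)\le C\Delta^2/p$ for every index set $J$.
\item[c)] Given $(Y_{n-1},Y_n)$, the law of the other entries is at most $C$ times their unconditional law. Indeed, $(y_{n-1},y_n)$ appears in at most three factors of the joint density, and each factor lies in $[\frac14,6]$.
\end{itemize}
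By \eqref{eq:jar} and b), $|e^{-\E S(Y)}-e^{-F}|\le\E|S(Y)-\E S(Y)|\le C\Delta/\sqrt p$. Both exponents are bounded, so
\begin{equation}\label{eq:mean}
|\E S(Y)-F|\le C\Delta/\sqrt p .
\end{equation}

\emph{Refilling one residue class.} Fix an integer $L\ge3$. In what follows $C$ does not depend on $L$, and $o(1)$ refers to $p\to\infty$ with $L$ fixed. Let $J\subset\{0,\dots,p-1\}$ be a residue class modulo $L$. For large $p$,
\[
4\max_l\delta_l\le\frac{\Delta}{2ML}\le\delta(J)\le\frac{2M\Delta}{L}.
\]
Put
\[
a_J=\frac1{\delta(J)}\Big(F-\sum_{l\notin J}\delta_lY_l\Big),\qquad \mathcal E_J=\{a_J\in[\eta,1/\eta]\}.
\]
By \eqref{eq:mean} and b), $a_J$ differs by $o(1)$ in probability from $\sum_{l\in J}\delta_l\E Y_l/\delta(J)$, which lies in $[2\eta,1/(2\eta)]$. The entries $Y_{n-1},Y_n\le B$ contribute at most $CL/\sqrt p$ to $a_J$. So c) gives
\begin{equation}\label{eq:cond}
\Prob[\mathcal E_J^c\mid Y_{n-1},Y_n]=o(1),
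\end{equation}
uniformly in $n$ and in the values of $Y_{n-1},Y_n$.

On $\mathcal E_J$, let $Y^J$ be the exact path obtained from $Y$ by redrawing the entries in $J$ as in Lemma \ref{lem:fill}. It lies in $[0,B]^p$ for large $p$. Define
\[
q=\frac mL\sum_J\Prob[\{Y^J\in\cdot\,\}\cap\mathcal E_J].
\]
Then, for measurable $A$,
\[
(\Gamma_nq-r_n)(A)=\frac mL\sum_J\E\Big[w_n(Y^J)\,\mathbb{I}_{\mathcal E_J}\,\mathbb{I}_A(Y^J_{n-1},Y^J_n)-w_n(Y)\,\mathbb{I}_A(Y_{n-1},Y_n)\Big].
\]
Exactly two classes meet $\{n-1,n\}$. By a), \eqref{eq:wb} and Lemma \ref{lem:fill}, each of their terms is at most $C(\mu_n\otimes\mu_n)(A)$ in absolute value.

For the other classes the entries $n-1$ and $n$ are unchanged. Since $\sum_{l\in J}\delta_lY^J_l=a_J\delta(J)$,
\[
\big|w_n(Y^J)\,\mathbb{I}_{\mathcal E_J}-w_n(Y)\big|\le e^F\Big(\mathbb{I}_{\mathcal E_J^c}+\sum_{l\in J}\delta_lY_l+\frac{\delta(J)}{\eta}\Big).
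\]
By \eqref{eq:cond}, a) and c), the conditional expectation of the right side given $(Y_{n-1},Y_n)$ is at most $C/L+o(1)$. Using a) once more, we obtain $\|r-\Gamma q\|\le C/L+o(1)$. Choose $L$ large, and then $p$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:coupling}]
We remove the error in Lemma \ref{lem:bulk} by successive approximation, as in the usual proof of the open mapping theorem. Take $q'$ and $\sigma$ from Lemma \ref{lem:large}, and put $e^{(0)}=0$. Suppose that $e^{(l)}$ is admissible with $\|e^{(l)}\|\le\frac18$. Then $\sigma+2e^{(l)}$ satisfies the hypothesis of Lemma \ref{lem:bulk}. So there is $q^{(l)}\ge0$, carried by exact paths, such that
\[
e^{(l+1)}:=\sigma+2e^{(l)}-\Gamma q^{(l)}
\]
has norm at most $\frac18$. This family is again admissible, because $\Gamma q^{(l)}$ satisfies \eqref{eq:adm}. By telescoping,
\[
\sum_{l=0}^{m-1}2^{-l-1}\,\Gamma q^{(l)}=(1-2^{-m})\sigma-2^{-m}e^{(m)} .
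\]
By monotone convergence, $q''=\sum_{l\ge0}2^{-l-1}q^{(l)}$ has profile $\sigma$. It is carried by exact paths. Hence $q=q'+q''$ has the required profile and satisfies the required bound. Its mass is $(\Gamma_1q)^-(1/G_0)=\mu_1(1/G_0)=1$.
\end{proof}

\subsection{From Paths to Kernels}

\begin{prop}\label{pr:kernels}
Let $p\ge2$, and let $q$ be a probability measure on paths with $\Gamma q=\Gamma q^\otimes$. For every $\epsilon'>0$ there are invariant kernels with $\Var(w)\le\int(w_p-1)^2dq+\epsilon'$. They can be chosen with property (R), or with property (P).
\end{prop}

\begin{proof}
Fix $h\in(0,1)$. For integers $b\ge0$, let $E_b=\{x:\lfloor U(x)/h\rfloor=b\}$ and $\nu_n(b)=\pi_n(E_b)$. By (A1), $\nu_n(b)>0$. The \emph{word} of a path $u$ is $\omega=(\lfloor u_l/h\rfloor)_{0\le l<p}$. Let $Q_n$ be the law of the word under $w_nq$, for $0\le n\le p-1$. These probability measures have the same countable support $\mathcal W$. By the hypothesis on $\Gamma q$, the letter $\omega_0$ has law $\nu_0$ under $Q_0$, and
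\begin{equation}\label{eq:letters}
(\omega_{n-1},\omega_n)\text{ has law }\nu_n\otimes\nu_n\text{ under }Q_n,\qquad n\ge1 .
\end{equation}

\emph{Labels.} We construct measurable maps $\beta_0,\alpha_1,\beta_1,\dots,\alpha_{p-1},\beta_{p-1}$ from $\R$ to $\mathcal W$ such that:
\begin{itemize}
\item[i)] under $\pi_n$, both $\alpha_n$ and $\beta_n$ have law $Q_n$;
\item[ii)] for $x\in E_b$, letter $n-1$ of $\alpha_n(x)$ and letter $n$ of $\beta_n(x)$ both equal $b$;
\item[iii)] $\pi_n(\alpha_n\ne\beta_{n-1})\le h$.
\end{itemize}
As $\pi_n$ has no atoms, any Borel set can be split into countably many pieces with prescribed $\pi_n$-measures of the correct total. Splitting each $E_b$ in this way gives $\beta_0$.

Suppose that $\beta_{n-1}$ is given. Each of $\pi_n(\beta_{n-1}=\omega)$ and $Q_n(\omega)$ equals $Q_{n-1}(\omega)$ times an average of $G_{n-1}$ over $[h\omega_{n-1},h\omega_{n-1}+h)$. Hence $\pi_n(\beta_{n-1}=\omega)\ge e^{-h}Q_n(\omega)$. Set $\alpha_n=\omega$ on a subset of $\{\beta_{n-1}=\omega\}$ of $\pi_n$-measure $e^{-h}Q_n(\omega)$. By \eqref{eq:letters}, the rest of $E_b$ has measure $(1-e^{-h})\nu_n(b)$. Share it among the words with $\omega_{n-1}=b$, giving measure $(1-e^{-h})Q_n(\omega)$ to $\omega$. This defines $\alpha_n$.

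By splitting the level sets of $\alpha_n$, we can now choose $\beta_n$ so that $(\alpha_n,\beta_n)$ has any joint law under $\pi_n$ for which both marginals are $Q_n$ and letter $n-1$ of $\alpha_n$ equals letter $n$ of $\beta_n$. We use two such laws.

\emph{Kernels with property (R).} Draw $(b,b')$ from $\nu_n\otimes\nu_n$. Then draw $\alpha_n$ and $\beta_n$ independently from $Q_n$, conditioned on $(\omega_{n-1},\omega_n)=(b,b')$ and on $(\omega_{n-1},\omega_n)=(b',b)$ respectively. By \eqref{eq:letters} this law has the required form, and it is symmetric in the two words. Set
\[
k_n(x,\cdot)=\pi_n\big(\,\cdot\mid\alpha_n=\beta_n(x),\ \beta_n=\alpha_n(x)\big).
\]
This kernel exchanges pairs of sets of equal $\pi_n$-measure and samples from $\pi_n$ within the new set. So $\pi_n(dx)k_n(x,dy)$ is symmetric.

\emph{Kernels with property (P).} Take $\alpha_n$ and $\beta_n$ conditionally independent given their shared letter, and set
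\[
k_n(x,\cdot)=\pi_n\big(\,\cdot\mid\beta_n=\alpha_n(x)\big).
\]
If $\alpha_n(X)$ has law $Q_n$, then one move from $X$ has law $\pi_n$. In particular $k_n$ is invariant. Let $x,X',X'',X'''$ be successive states of the chain with kernel $k_n$. The law of $\alpha_n(X')$ is $Q_n$ conditioned on letter $n-1$ being equal to letter $n$ of $\alpha_n(x)$. By \eqref{eq:letters}, letter $n$ of $\alpha_n(X')$ therefore has law $\nu_n$. Applying the same description to the next move shows that $\alpha_n(X'')$ has law $Q_n$. Hence $X'''\sim\pi_n$.

\emph{The weight.} Run the algorithm with either family of kernels. In both cases $\beta_n(X_n)=\alpha_n(X_{n-1})$ almost surely. Put $\omega=\beta_0(X_0)$, which has law $Q_0$, and draw a path $u$ from $q$ conditioned on having the word $\omega$. Then $u\sim q$. Let $\tau$ be the first $n\in\{1,\dots,p-1\}$ with $\alpha_n(X_{n-1})\ne\beta_{n-1}(X_{n-1})$, and $\tau=\infty$ if there is none. For $l<\tau\wedge p$ we have $\beta_l(X_l)=\omega$, and so $|U(X_l)-u_l|\le h$ by ii).

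Let $R>0$. On the event $\{\tau=n,\ \max_lu_l\le R\}$, \eqref{eq:wb} gives $w_n\ge e^{-R-1}$. By \eqref{eq:fk} and iii), this event has probability at most $e^{R+1}h$. Therefore
\[
\Prob[\tau<\infty]\le q\big(\max_lu_l>R\big)+p\,e^{R+1}h .
\]
Letting $h\to0$ and then $R\to\infty$ shows that $\Prob[\tau<\infty]\to0$ as $h\to0$. On $\{\tau=\infty\}$ we have $|w-w_p(u)|\le e^Fh$. Both weights are bounded by $e^F$, so $\E[(w-1)^2]\to\int(w_p-1)^2dq$ as $h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Apply Proposition \ref{pr:kernels}, with $\epsilon'=\Delta^2\theta$, to the measure of Proposition \ref{pr:coupling}, and use $|w_p-1|\le e^F|S-F|$.
\end{proof}

\section{Proofs for Section \ref{sec:gamma}}\label{app:gamma}

\begin{proof}[Proof of Theorem \ref{th:gl}]
Set $k_0(x,\cdot)=\pi_0$, which satisfies (B$_\gamma$), and let $X_{-1}$ be any fixed point. For $0\le n\le p-1$ define
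\[
H_n(x)=\E\Big[\prod_{l=n}^{p-1}G_l(U(X_l))\,\Big|\,X_n=x\Big]\in(0,e^{F_\star}].
\]
Then $k_0H_0=1$ and $H_{p-1}\pi_{p-1}=\pi$. For $n\ge1$ we have $H_{n-1}=G_{n-1}(U)\,k_nH_n$, that is, $H_{n-1}\pi_{n-1}=(k_nH_n)\pi_n$. Hence
\[
\pi-\pi_{\phi_0}=\sum_{n=0}^{p-1}(H_n-k_nH_n)\,\pi_n .
\]
By the Cauchy--Schwarz inequality and (B$_\gamma$), with norms in $\mathbb{L}_2(\pi_n)$,
\begin{equation}\label{eq:speed}
4\|\pi-\pi_{\phi_0}\|_{\rm tv}^2\le p\sum_{n=0}^{p-1}\|H_n-k_nH_n\|^2\le\frac{2p}{\gamma}\sum_{n=0}^{p-1}\big(\|H_n\|^2-\|k_nH_n\|^2\big).
\end{equation}

The variables $\mathcal M_n=w_nH_n(X_n)$ form a bounded positive martingale from $\mathcal M_{-1}=1$ to $\mathcal M_{p-1}=w$, and $\mathcal M_{n-1}=w_n\,k_nH_n(X_{n-1})$. So both $\mathcal M_n$ and $\mathcal M_{n-1}$ are at most $e^{F_\star}w_n$. For $\Phi(x)=x\log x$, Taylor's formula gives
\[
\Phi(y)-\Phi(x)-\Phi'(x)(y-x)\ge\frac{(y-x)^2}{2(x\vee y)} .
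\]
Using this and then \eqref{eq:fk},
\[
\E[\Phi(\mathcal M_n)-\Phi(\mathcal M_{n-1})]\ge\frac{e^{-F_\star}}2\,\E\big[w_n\big(H_n(X_n)-k_nH_n(X_{n-1})\big)^2\big]=\frac{e^{-F_\star}}2\big(\|H_n\|^2-\|k_nH_n\|^2\big).
\]
The left sides sum to $\E[w\log w]\le\E[w(w-1)]=\Var(w)$. Substituting in \eqref{eq:speed} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gu}]
We first show that, for every partial schedule and all invariant kernels,
\begin{equation}\label{eq:crude}
\E[(w-1)^2]\le C\Delta^2 .
\end{equation}
With $S_n=\sum_{l<n}\delta_lU(X_l)$, we have
\[
|w-1|\le e^F\big(F+(S\wedge1)\big),\qquad S\wedge1\le\sum_{n=0}^{p-1}\delta_nU(X_n)\,\mathbb{I}_{\{S_n\le1\}} .
\]
By \eqref{eq:wb} and \eqref{eq:fk}, $\E[U(X_n)^2;S_n\le1]\le e\,\pi_n(U^2)\le C$. Minkowski's inequality and \eqref{eq:FD} now give \eqref{eq:crude}.

By Theorem \ref{th:upper} with $M=1$ and $\epsilon=1/2$, a partial schedule with $m\ge p_0$ equal steps admits reversible kernels $\tilde k_n$ with $\Var(w)\le C\Delta^2e^{-cm}$. Choose an integer $\ell\ge p_0$ with $e^{-c\ell}\le\gamma$ and $\ell\le C\log(e/\gamma)$. For $p\ge\ell$, cut the linear schedule into consecutive blocks of between $\ell$ and $2\ell$ steps. Each block is a partial schedule with $\Delta\le2\ell/p$, and so has such kernels $\tilde k_n$.

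At the first index of each block take $k_n(x,\cdot)=\pi_n$. At the other indices take
\[
k_n(x,\cdot)=\gamma\pi_n+(1-\gamma)\tilde k_n(x,\cdot).
\]
These kernels are reversible and dominate $\gamma\pi_n$. The weight $w$ is a product of independent block weights, each of mean $1$.

Realize the mixtures by independent coin tosses, and consider one block. If all its tosses select $\tilde k_n$, its weight has variance at most $C\gamma(\ell/p)^2$. The other outcomes have total probability at most $2\ell\gamma$, and \eqref{eq:crude} applies conditionally on each of them. So each block weight has variance at most $C\gamma\ell^3/p^2$. There are at most $p/\ell$ blocks, whence
\[
\Var(w)\le\exp\{C\gamma\ell^2/p\}-1 .
\]
Since $\gamma\ell^2/p\le\gamma\ell\le C$, the right side is at most $C\gamma\ell^2/p$.
\end{proof}

\section{Proof for Section \ref{sec:disc}}\label{app:full}

\begin{proof}[Proof of Proposition \ref{pr:full}]
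\emph{The schedule.} Put $v_0=\pi_{\phi_0}(U)$, $v_2=\pi(U)<v_0$ and $v_1=(v_0+v_2)/2$. Define the entropy $\mathcal S$ on $[v_2,v_0]$ by
\[
\mathcal S(\pi_s(U))=s\,\pi_s(U)+\log Z(s).
\]
Then $\mathcal S'(\pi_s(U))=s$. So $\mathcal S$ is strictly concave, and its chord over $[v_2,v_0]$ has a slope $s_\star\in(\phi_0,1)$. Take $t_1=s_\star-\zeta$ and $t_2=s_\star+\zeta$. By strict concavity, for small $\zeta>0$,
\begin{equation}\label{eq:room}
\mathcal S(v_0)-t_1v_0<\mathcal S(v_1)-t_1v_1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:chord}
\delta_0v_0+\delta_1v_1+\delta_2v_2=s_\star(v_0-v_2)-\phi_0v_0+v_2=F_\star .
\end{equation}

\emph{The sets.} Fix $h\in(0,1)$ and $R>0$. Let $E_b=\{x\in\R^d:\sum_mU(x_m)\in[bh,bh+h)\}$. Let $i$ range over the integers with $|ih-dv_0|\le R\sqrt d$, and $j$ over those with $|jh-dv_2|\le R\sqrt d$. Define $y_{ij}$ by
\[
\delta_0\,ih+\delta_1\,y_{ij}+\delta_2\,jh=dF_\star,
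\]
and put $b(i,j)=\lfloor y_{ij}/h\rfloor$. By \eqref{eq:chord}, $y_{ij}=dv_1+\mathcal O(\sqrt d)$. By construction,
\begin{equation}\label{eq:good}
|\log W|\le h\quad\text{on}\quad\{\mathbf X_0\in E_i,\ \mathbf X_1\in E_{b(i,j)},\ \mathbf X_2\in E_j\}.
\end{equation}

We use Stone's local limit theorem \cite{stone}. It states that, for a sum $\Sigma_d$ of $d$ i.i.d.\ non-lattice variables with mean $v$ and variance $\varsigma^2$, and for fixed $h$,
\[
\varsigma\sqrt d\;\Prob\big[\Sigma_d\in[y,y+h)\big]=h\,\varphi\Big(\frac{y-dv}{\varsigma\sqrt d}\Big)+o(1)
\]
uniformly in $y$, where $\varphi$ is the standard normal density. By (A1), it applies to $U$ under the $\pi_s$ with $\pi_s(U)=v_1$. It gives $\Pi_s(E_{b(i,j)})\ge c(h,R)/\sqrt d$, and hence
\[
\mathrm{Leb}(E_{b(i,j)})\ge\exp\{d\,\mathcal S(v_1)-\mathcal O(\sqrt d)\}.
\]
On the other hand, $\Pi_0(\bigcup_iE_i)\le1$ gives $\mathrm{Leb}(\bigcup_iE_i)\le\exp\{d\,\mathcal S(v_0)+\mathcal O(\sqrt d)\}$. So by \eqref{eq:room}, for large $d$, each set $E_{b(i,j)}$ has larger $\Pi_{t_1}$-measure than $\bigcup_iE_i$. We can therefore choose disjoint sets $A_{ij}\subset E_{b(i,j)}$ with
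\[
\Pi_{t_1}(A_{ij})=\Pi_{t_1}(E_i)\,\Pi(E_j).
\]
The ratios $\Pi_{t_1}(E_i)/\Pi_0(E_i)$, $\Pi_{t_2}(A_{ij})/\Pi_{t_1}(A_{ij})$ and $\Pi(E_j)/\Pi_{t_2}(E_j)$ are averages of the three factors of $W$ over $E_i$, $A_{ij}$ and $E_j$. By \eqref{eq:good} their product is at most $e^h$, which means that
\begin{equation}\label{eq:fit}
\Pi_{t_2}(A_{ij})\le e^h\,\Pi_0(E_i)\,\Pi_{t_2}(E_j).
\end{equation}

\emph{The kernels.} Define sub-Markov kernels by
\[
K_1'(x,\cdot)=\sum_j\Pi(E_j)\,\Pi_{t_1}(\cdot\mid A_{ij})\quad(x\in E_i),\qquad K_2'(x,\cdot)=e^{-h}\,\Pi_{t_2}(\cdot\mid E_j)\quad(x\in A_{ij}),
\]
and by zero elsewhere. We have $\Pi_{t_n}K_n'\le\Pi_{t_n}$: for $n=1$ because the $A_{ij}$ are disjoint, and for $n=2$ by \eqref{eq:fit}. Complete $K_n'$ to a Markov kernel $K_n$ by sending the missing mass to the normalization of $\Pi_{t_n}-\Pi_{t_n}K_n'$. Then $K_n$ is $\Pi_{t_n}$-invariant.

By \eqref{eq:good} and Chebyshev's inequality, for large $d$,
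\[
\Prob[\,|\log W|\le h\,]\ge e^{-h}\,\Pi_0\Big(\bigcup_iE_i\Big)\,\Pi\Big(\bigcup_jE_j\Big)\ge1-h-C/R^2 ,
\]
with $C$ independent of $h$ and $R$. Letting $h\to0$ and $R\to\infty$ slowly enough with $d$, we obtain $W\to1$ in probability. Since $W\ge0$ and $\E[W]=1$, the convergence holds in $\mathbb{L}_1$.
\end{proof}

\end{document}
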